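\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{sketch}{Proof Sketch}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient-Dependent Contraction: Closing the Gap in\\ Generalization Bounds for Multi-Label Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex ranking surrogate, such as that of Top-K Pairwise Ranking (TKPR), involves all $C$ labels, although its gradient has small $\ell_1$ norm. On $N$ samples, existing contraction techniques charge such a loss a factor $\sqrt C$ or $\log^{3/2}(NC)$. This paper proves contraction inequalities in which the gradient takes the place of the Lipschitz constant. For kernel-based models, every convex loss is charged only the Gaussian width of its gradients, which gives the optimal uniform rate $\sqrt{\log C/N}$. For every model class of bounded martingale energy, the charge may vary with the model, at the price of one factor $\sqrt{\log(NC)}$. Without convexity, the optimal factor is $\sqrt{\log N\log C}$. The inequalities also remove a logarithm in two sampling problems. For fixed distortion, $O(k\log k\log(ed/k))$ random rows of a $d\times d$ Fourier or Hadamard matrix form a restricted isometry of order $k$, which matches the known lower bound for Hadamard matrices. Likewise, every hypergraph on $n$ vertices has a spectral sparsifier with $O(n\log n)$ hyperedges, whatever its rank.
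\end{abstract}

\section{Introduction}

A multi-label ranking model scores $C$ labels and is usually trained with a convex surrogate of a ranking measure. Since $C$ can be as large as the sample size $N$, a central theoretical task is to determine how the generalization gap depends on $C$.

Wang et al.~\cite{wang} introduce the TKPR measure and study this task for its surrogates. They observe that one Lipschitz constant for the whole sample is wasteful, and their data-dependent contraction lets the constant vary between groups of samples. Their bound for kernel-based models still grows as $\sqrt{C/N}$. A second line of work uses $\ell_\infty$ covering numbers and obtains $\log^{3/2}(NC)/\sqrt N$ \cite{lei,foster}.

Both approaches leave something unused. \textbf{The labels on which a ranking loss is steep depend on the model.} For a given model, the TKPR gradient is supported on the relevant labels and on that model's top-ranked labels. \textbf{The samples on which the loss is steep also depend on the model}, because a smooth loss is flat where the model fits well. A Lipschitz constant fixed before the model is chosen reflects neither fact. This leads to the following question.

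\begin{center}
\fbox{\parbox{0.85\linewidth}{\centering Is there a contraction inequality that \textbf{(A)} charges a model only for its own gradient and \textbf{(B)} has the optimal dependence on $C$ and $N$?}}
\end{center}

Sec.~\ref{sec:gdc} gives two such inequalities. Thm.~\ref{thm:main} lets the charge depend on the sample, the label, and the model. Thm.~\ref{thm:kernel} treats kernel-based models and loses no logarithm of $N$. Thm.~\ref{thm:lower} shows that neither can be improved in general and that both fail without convexity. Sec.~\ref{sec:erm} turns them into generalization bounds.

Model-dependent Lipschitz constants are also the main difficulty in bounding the deviation of random quadratic forms. Sec.~\ref{sec:app} therefore applies the inequalities to compressed sensing and sparsification, and also to clustering. Tab.~\ref{tab:cmp} compares the results with the best bounds known to us.

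The contributions are as follows.
\begin{itemize}
\item \textbf{Contraction technique.} We prove gradient-dependent contraction inequalities, together with matching lower bounds.
\item \textbf{Generalization bounds.} For kernel-based models and convex $\ell_\infty$-Lipschitz losses, including TKPR, we obtain the rate $\sqrt{\log C/N}$. For self-bounding losses we obtain the optimistic rate $\log(NC)/N$.
\item \textbf{Sampling theorems.} We close the gap between the upper and lower bounds for the restricted isometry property of subsampled Hadamard matrices, and we remove the dependence on the rank from spectral hypergraph sparsification.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Comparison with earlier bounds. Norms, Lipschitz constants, and distortions are held fixed. The first three rows concern kernel-based models.}
\label{tab:cmp}
\begin{tabular}{llll}
\toprule
Problem & Earlier bound & This paper & Lower bound\\
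\midrule
Convex $\ell_\infty$-Lipschitz loss & $\log^{3/2}(NC)/\sqrt N$ \cite{lei} & $\sqrt{\log C/N}$ & matching\\
Any $\ell_\infty$-Lipschitz loss & $\log^{3/2}(NC)/\sqrt N$ \cite{lei} & $\sqrt{\log N\log C/N}$ & matching\\
Optimistic rate, convex loss & $\log^{3}(NC)/N$ \cite{reeve} & $\log(NC)/N$ & \\
Restricted isometry (rows) & $k\log^2k\log d$ \cite{haviv} & $k\log k\log(ed/k)$ & matching \cite{blasiok}\\
Sparsifier, rank $r$ (hyperedges) & $n\log n\log r$ \cite{jls,lee} & $n\log n$ & \\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Generalization in Multi-Label Learning}

Maurer's vector contraction inequality \cite{maurer} applies to $\ell_2$-Lipschitz losses and underlies the $\sqrt C$ bounds of \cite{wu,wang}. For $\ell_\infty$-Lipschitz losses, covering arguments replace a power of $C$ by powers of $\log(NC)$ \cite{lei,foster,zhang}. The same arguments give optimistic rates, for scalar outputs in \cite{sst} and vector outputs in \cite{reeve}. These results need no convexity and assume only a bound on the worst-case Rademacher complexity. Stability arguments give dimension-free rates for particular convex learning algorithms \cite{sssss}, but not uniformly over the model class.

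Our bounds are uniform. They use a martingale assumption on the model class, which is stronger than a Rademacher bound and holds for the usual norm-constrained linear classes.

\subsection{Chaining with Point-Dependent Distances}

Several ideas in our proofs have precedents. Rudelson \cite{rudelson} obtained a single $\sqrt{\log}$ factor for sums of squares on the Euclidean ball by majorizing measures. Extensions to uniformly convex bodies \cite{gmpt} lose a higher power of the convexity constant, which is costly for the $\ell_1$ ball. Bourgain \cite{bourgain} and Haviv and Regev \cite{haviv} saved a logarithm in the restricted isometry problem by approximating most coordinates rather than all of them. Chaining with entropy in place of cardinality appears in \cite{asadi}. Decomposing a measure into concentrated pieces at small entropy cost is a theme of \cite{austin,eldan}. Our energy is a form of the martingale cotype constant of Pisier \cite{pisier}.

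Our argument combines one entropy budget shared by all scales with one union bound, taken after the scales have been summed.

\section{Preliminaries}

\subsection{Notations and Settings}

Logarithms are natural, and $c$ denotes an absolute constant that may change between occurrences. The $\epsilon_i$ are independent uniform signs. All suprema are assumed measurable.

On $N$ samples, a model produces an array $f\in\R^{N\times C}$ whose row $f_i$ holds the scores of sample $i$. Let $T$ be the set of arrays produced by the model class, and let $\phi_i:\R^C\to\R$ be the loss on sample $i$. The quantity to be bounded is
\[
\Rad(\phi\circ T):=\E\sup_{f\in T}\sum_{i=1}^N\epsilon_i\phi_i(f_i).
\]
A \emph{kernel-based} class has $f_{ij}=\ip{x_{ij}}{w}$ in a Hilbert space, with $\|w\|\le\Lambda$ and $\|x_{ij}\|\le r$. This includes the class of \cite{wang}, which has one weight vector per label.

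\subsection{Energy of a Model Class}

\begin{definition}[Energy]
The set $T$ has \emph{energy at most $A$} if
\[
\sum_{t=1}^{m}\E\|M_t-M_{t-1}\|_\infty^2\le A^2
\]
for every martingale $M_0,\dots,M_m$ on a finite probability space with $M_m\in T$. Here $\|\cdot\|_\infty$ is the largest absolute entry.
\end{definition}

A martingale with two equally likely outcomes shows that the $\ell_\infty$ diameter of $T$ is at most $2A$. The next proposition is proved in Appendix~\ref{app:energy}.

\begin{proposition}\label{prop:energy}
(a) A kernel-based class has energy at most $\Lambda r$.

(b) Let $f_{ij}=\ip{x_{ij}}{w}$ in $\R^d$, with $\|x_{ij}\|_\infty\le r$, $\|w\|_1\le\Lambda$, and $\|w\|_2\le\Lambda/\sqrt k$. This class has energy at most $\Lambda r\sqrt{2\log(1+2d/k)}$.
\end{proposition}

\subsection{Slope Weights of a Loss}

\begin{definition}[Slope weights]
A function $\phi:\R^C\to\R$ has \emph{slope weights} $\pi:\R^C\to\R_+^C$ if
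\begin{equation}\label{eq:slope}
\big(\phi(s)-\phi(s')\big)_+^2\le\sum_{j=1}^C\pi_j(s)(s_j-s_j')^2\qquad\text{for all }s,s'.
\end{equation}
\end{definition}

The weights are evaluated only at the point with the larger loss. If $\phi$ is convex with subgradient $g=g(s)$, then $\phi(s)-\phi(s')\le\ip{g}{s-s'}$. By Cauchy--Schwarz, we may take
\begin{equation}\label{eq:convex}
\pi_j(s)=\|g\|_1|g_j|,\qquad\text{so that}\qquad\sum_j\pi_j(s)=\|g\|_1^2 .
\end{equation}
We call $\phi\ge0$ \emph{$\beta$-self-bounding} if it has slope weights with $\sum_j\pi_j(s)\le\beta\phi(s)$.

\section{Gradient-Dependent Contraction and its Advantages}\label{sec:gdc}

\subsection{Two Formulations}

The first formulation applies to any class of bounded energy. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}[Gradient-dependent contraction]\label{thm:main}
Let $A,B>0$. Suppose that $T$ has energy at most $A$, that each $\phi_i$ has slope weights $(\pi_{ij})_{j\le C}$, and that $\sum_{i,j}\pi_{ij}(f_i)\le B^2$ for every $f\in T$. Then
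\begin{equation}\label{eq:main}
\Rad(\phi\circ T)\le c\,AB\sqrt{\log(2NC)} .
\end{equation}
More precisely, if $T$ has $\ell_\infty$ diameter at most $R$ and $\pi_{ij}(f_i)\le b$ on $T$, then for every integer $L\ge0$,
\begin{equation}\label{eq:refined}
\Rad(\phi\circ T)\le c\,B\big(A+2^{-L}R\sqrt N\big)\sqrt{L+\log\big(e+NCb/B^2\big)} .
\end{equation}
\end{theorem}

For convex losses, Eq.~\eqref{eq:convex} allows $B^2=\sup_{f\in T}\sum_i\|g_i(f_i)\|_1^2$. The supremum over models stands outside the sums over samples and labels, which answers \textbf{(A)}.

\begin{sketch}
View the maximizing model as a random variable. At each scale, split its distribution along heavy tails until every score is subgaussian in every cell. The entropy of a split is paid for by the movement of the conditional mean, so all scales share the budget $A^2$. The slope weights then bound the chaining increments by a weighted sum of squared residuals. For one score, the normalized residuals of all scales sum to a variable with an exponential tail. Hence the number of scales and the logarithm of the number of scores are added, whereas covering arguments multiply them.
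\end{sketch}

For a subset $G$ of a Hilbert space, let $\omega(G):=\E\sup_{x\in G}|\ip{x}{\gamma}|$ be its Gaussian width, where $x\mapsto\ip x\gamma$ is the standard Gaussian process. The second formulation is proved in Appendix~\ref{app:kernel}.

\begin{theorem}[Contraction for kernel-based models]\label{thm:kernel}
Let $h_1,\dots,h_N$ be convex functions on a Hilbert space. Suppose that $h_i$ has a subgradient in $G_i$ at every $w$ with $\|w\|\le\Lambda$. Then
\begin{equation}\label{eq:width}
\E\sup_{\|w\|\le\Lambda}\sum_{i=1}^N\epsilon_ih_i(w)\le c\,\Lambda\Big(\sum_{i=1}^N\omega(G_i)^2\Big)^{1/2}.
\end{equation}
In particular, if $T$ is kernel-based and $\phi_i$ is convex and $\mu_i$-Lipschitz for $\|\cdot\|_\infty$, then
\begin{equation}\label{eq:logC}
\Rad(\phi\circ T)\le c\,\Lambda r\Big(\log(2C)\sum_{i=1}^N\mu_i^2\Big)^{1/2}.
\end{equation}
\end{theorem}

\begin{sketch}
Diagonalize the covariance of the features. At a given scale, directions with large eigenvalues are few and can be resolved cheaply, while directions with small eigenvalues hardly move the scores. Each direction lies between these regimes for only $O(\log C)$ scales, so $N$ drops out. The majorizing measure theorem converts $\sqrt{\log C}$ into a Gaussian width.
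\end{sketch}

\subsection{Comparison with Vector and Data-Dependent Contraction}

If $\phi_i$ is convex and $\mu_i$-Lipschitz for $\|\cdot\|_2$, then $\omega(G_i)\le\mu_ir\sqrt C$. Thus Eq.~\eqref{eq:width} recovers the kernel bound given by \cite{maurer} for convex losses, and it improves that bound whenever the gradients lie in a set of smaller width.

The inequality of \cite{wang} charges $\sum_q\sqrt{p_q}\,\mu_q$ when a fraction $p_q$ of the samples has Lipschitz constant $\mu_q$. Thm.~\ref{thm:kernel} charges the root mean square $(\sum_qp_q\mu_q^2)^{1/2}$, which is never larger.

\subsection{Comparison with $\ell_\infty$ Contraction}

Our partitions also improve the covering bound for losses that are not convex. The proof is in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:nonconvex}
If $T$ has energy at most $A$ and $\phi_i$ is $\mu_i$-Lipschitz for $\|\cdot\|_\infty$, then
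\[
\Rad(\phi\circ T)\le c\,A\Big(\log(2N)\log(2C)\sum_i\mu_i^2\Big)^{1/2}.
\]
\end{proposition}

All three upper bounds are attained, which answers \textbf{(B)}. The constructions are in Appendix~\ref{app:lower}.

\begin{theorem}[Optimality]\label{thm:lower}
For all integers $d,J\ge1$, there are kernel-based classes with $\Lambda=r=1$ and losses with the following properties.
\begin{enumerate}
\item[(a)] $C=2^d$, $N$ is any multiple of $d$, the losses are convex and $1$-Lipschitz for $\|\cdot\|_\infty$, and $\Rad(\phi\circ T)\ge\sqrt{Nd/8}$.
\item[(b)] $C=1$, $N=d2^d$, the losses are convex with $B^2=4d$, and $\Rad(\phi\circ T)\ge B\sqrt d/4$.
\item[(c)] $C=J2^d$, $N=d16^J$, the losses are $1$-Lipschitz for $\|\cdot\|_\infty$, and $\Rad(\phi\circ T)\ge\frac14\sqrt{NJd}$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) match Eq.~\eqref{eq:logC} and Eq.~\eqref{eq:main}. In part (c), if $J\le2^d$ and $d\le16^J$, then $J\asymp\log N$ and $d\asymp\log C$, which matches Prop.~\ref{prop:nonconvex}. So \textbf{a factor $\sqrt{\log N}$ is unavoidable for general Lipschitz losses, and convexity removes it}.

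\section{Generalization Analysis of the ERM Framework}\label{sec:erm}

Consider $N$ i.i.d.\ samples $(x_i,y_i)$ with $y_i\in\{0,1\}^C$, a model class $\mathcal F$, and a loss $\phi(f(x),y)\in[0,M]$. Write $\mathcal R(f)$ and $\hat{\mathcal R}(f)$ for the expected and empirical risks. The results of this section are proved in Appendix~\ref{app:erm}.

\subsection{Bounds for General Surrogates}

\begin{theorem}\label{thm:gen}
Fix $\delta\in(0,1)$ and $\theta\in(0,1]$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$.
\begin{enumerate}
\item[(a)] If $\mathcal F$ is kernel-based and $\phi(\cdot,y)$ is convex and $\mu(y)$-Lipschitz for $\|\cdot\|_\infty$, then
\[
\mathcal R(f)\le\hat{\mathcal R}(f)+c\,\Lambda r\,\bar\mu\sqrt{\frac{\log(2C)}N}+3M\sqrt{\frac{\log(2/\delta)}{2N}},\qquad\bar\mu^2:=\frac1N\sum_i\mu(y_i)^2 .
\]
\item[(b)] If $\mathcal F$ has energy at most $A$ on every sample and each $\phi(\cdot,y)$ is $\beta$-self-bounding, then
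\[
\mathcal R(f)\le(1+\theta)\hat{\mathcal R}(f)+\frac c\theta\cdot\frac{\beta A^2\log(2NC)+M\log(1/\delta)}N .
\]
\end{enumerate}
\end{theorem}

\subsection{Practical Bounds for TKPR}

Let $s_{[k]}$ be the $k$-th largest score, let $|y|$ be the number of relevant labels, and let $1\le K<C$. The TKPR surrogate of \cite{wang}, with weighting term $\alpha=\alpha(y)>0$, is
\[
L_K^{\alpha,\ell}(s,y)=\frac1{\alpha K}\sum_{j:\,y_j=1}\ \sum_{k\le K+1}\ell(s_j-s_{[k]}).
\]

\begin{proposition}\label{prop:tkpr}
Let $\ell\ge0$ be convex, differentiable, and nonincreasing. Then $L_K^{\alpha,\ell}(\cdot,y)$ is convex. If $|\ell'|\le\mu$, it is $(4\mu|y|/\alpha)$-Lipschitz for $\|\cdot\|_\infty$. If $(\ell')^2\le\beta\ell$, it is $(8\beta|y|/\alpha)$-self-bounding.
\end{proposition}

For example, take the logistic loss, for which $\mu=\beta=1$, and take $\alpha=|y|$. For kernel-based models, the complexity terms in Thm.~\ref{thm:gen} become
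\[
O\Big(\Lambda r\sqrt{\log C/N}\Big)\qquad\text{and}\qquad O\big(\Lambda^2r^2\log(NC)/(\theta N)\big).
\]
They hold for every $K$ and every label distribution. The corresponding term in \cite{wang} is proportional to $\Lambda r\sqrt{C/N}$.

\section{Applications Beyond Multi-Label Ranking}\label{sec:app}

The results of this section are proved in Appendix~\ref{app:app}.

\subsection{The Restricted Isometry Property}

Let $X\in\mathbb C^d$ be a random vector with $\E XX^*=I$ and $\|X\|_\infty\le\kappa$. A uniformly random row of the unnormalized Fourier or Hadamard matrix has $\kappa=1$. The number of independent rows needed to preserve the norms of all $k$-sparse vectors has been studied since Cand\`es and Tao \cite{candes}. For fixed distortion, a series of works \cite{rv,bourgain,haviv} reduced it to $O(k\log^2k\log d)$. For Hadamard matrices, B{\l}asiok et al.~\cite{blasiok} proved that $\Omega(k\log k\log(d/k))$ random rows are necessary when $k$ and $d/k$ exceed a fixed power of $\log d$.

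\begin{theorem}\label{thm:rip}
Let $1\le k\le d$ and $\delta\in(0,1)$, and let $X_1,\dots,X_N$ be independent copies of $X$. If
\[
N\ge c\,\kappa^2\delta^{-2}\,k\,\log(2\kappa k/\delta)\,\log(ed/k),
\]
then
\[
\E\sup_{\|w\|_0\le k,\ \|w\|_2\le1}\Big|\frac1N\sum_{i=1}^N|\ip{X_i}{w}|^2-\|w\|_2^2\Big|\le\delta .
\]
\end{theorem}

With Markov's inequality, this determines the order of the number of Hadamard rows, for fixed distortion and success probability, throughout the range of \cite{blasiok}.

\subsection{Spectral Sparsification of Hypergraphs}

A weighted hypergraph on $n$ vertices has the energy function $Q(w)=\sum_e\lambda_e\max_{u,v\in e}(w_u-w_v)^2$. A $\delta$-spectral sparsifier is a reweighted subset of the hyperedges that preserves $Q$ within a factor $1\pm\delta$. Lee \cite{lee} and Jambulapati et al.~\cite{jls} obtained $O(\delta^{-2}n\log n\log r)$ hyperedges, where $r$ is the largest hyperedge size. This is $O(\delta^{-2}n\log^2n)$ in general.

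\begin{theorem}\label{thm:sparse}
Let $Q=\sum_eQ_e$ be a finite sum of functions $Q_e(w)=\max_{j\le C}\ip{a_{ej}}w^2$ on $\R^d$, and let $\delta\in(0,1)$. Some nonnegative combination $\tilde Q$ of at most $c\,\delta^{-2}d\log(2Cd/\delta)$ of the $Q_e$ satisfies $|\tilde Q-Q|\le\delta Q$ everywhere. In particular, every hypergraph on $n\ge2$ vertices has a $\delta$-spectral sparsifier with $O(\delta^{-2}n\log(n/\delta))$ hyperedges.
\end{theorem}

\subsection{Clustering}

For $k$-means in a Hilbert space, the excess risk bounds known to us are of order $k/\sqrt N$ \cite{biau}, or $\sqrt{k/N}$ times powers of $\log(kN)$ \cite{fmn}. Thm.~\ref{thm:kernel} removes the logarithms of $N$.

\begin{corollary}\label{cor:kmeans}
For any distribution on the unit ball of a separable Hilbert space, an empirically optimal set of $k$ centers in the ball has expected excess $k$-means risk at most $c\sqrt{k\log(2k)/N}$.
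\end{corollary}

\section{Conclusion, Limitation, and Future Work}

This paper replaces the Lipschitz constant in contraction inequalities by the gradient of the loss. For kernel-based models, this determines the worst-case Rademacher complexity of $\ell_\infty$-Lipschitz losses, with and without convexity. The same argument gives the optimal order for the restricted isometry property of subsampled Hadamard matrices.

The results have three limitations. The lower bounds concern families of losses, so a particular loss such as TKPR may admit a better bound. The generalization bounds concern surrogate risks and say nothing about Fisher consistency. Finally, we bound the energy only for linear and kernel-based classes. A norm-based energy bound for deep networks would extend Thm.~\ref{thm:gen}(b) to them, and we leave it open.

\appendix

\section{Three Lemmas on Partitions}\label{app:lemmas}

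Let $W$ be a function of $\epsilon=(\epsilon_1,\dots,\epsilon_N)$ with values in a finite-dimensional vector space. All partitions are partitions of the finite range of $W$, and $H(\cP)$ is the Shannon entropy of the cell containing $W$.

Call a random variable $\xi$ \emph{standard given $\cP$} if, in every cell and for every $u>0$, both $\{\xi\ge u\}$ and $\{\xi\le-u\}$ have conditional probability at most $e^{1-u^2}$. Integrating the tail gives
\begin{equation}\label{eq:moments}
\E[\xi^2\mid\cP]\le1+\log(2e)\le3,\qquad\E[e^{\xi^2/2}\mid\cP]\le2\sqrt{2e}\le e^2 .
\end{equation}

\begin{lemma}[Splitting]\label{lem:split}
Let $\|\cdot\|$ be a norm and $\cP$ a partition. There is a chain of refinements $\cP=\mathcal Q_0,\dots,\mathcal Q_m=\cP'$ such that, with $M_t=\E[W\mid\mathcal Q_t]$:
\begin{enumerate}
\item[(i)] $\zeta(W-M_m)$ is standard given $\cP'$ for every linear functional $\zeta$ of dual norm at most $1$;
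\item[(ii)] $H(\cP')-H(\cP)\le\sum_t\E\|M_t-M_{t-1}\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (i) fails for $\mathcal Q_{t-1}$. Then there are a cell $E$, a functional $\zeta$ of dual norm at most $1$, and $u>0$ such that
\[
p:=\PP\big(\zeta(W-M_{t-1})\ge u\mid E\big)>e^{1-u^2}.
\]
We have $p<1$, because $W-M_{t-1}$ has mean zero on $E$. Split $E$ according to this event to obtain $\mathcal Q_t$. The entropy increases by at most $\PP(E)\,p\log(e/p)\le\PP(E)\,pu^2$. On the event, $\|M_t-M_{t-1}\|\ge\zeta(M_t-M_{t-1})\ge u$. So the increase is at most $\E\|M_t-M_{t-1}\|^2$. The procedure stops because $W$ has finite range.
\end{proof}

In the next two lemmas, $\cP_0,\dots,\cP_J$ are successive refinements, $\cP_0$ is trivial, and $\cP_J$ determines $W$. Put $m_l=\E[W\mid\cP_l]$ and $H_l=H(\cP_l)$. The scales are $\tau_l=4^{-l}\tau_0$, with $\tau_0>0$. For a linear functional $\zeta$, put
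\[
\rho_l(\zeta):=\zeta(W-m_l)^2+\E\big[\zeta(W-m_l)^2\mid\cP_l\big].
\]

\begin{lemma}[Chaining]\label{lem:chain}
Let $h=(h_1,\dots,h_N)$ be a function of $W$, and let $D_l=\E\|h-\E[h\mid\cP_l]\|_2^2$. Then
\begin{equation}\label{eq:chain}
\E\ip{\epsilon}{h(W)}\le4\Big(\sum_{l=1}^J\tau_l(H_l-H_{l-1})\Big)^{1/2}\Big(\sum_{l=0}^{J-1}\frac{D_l}{\tau_l}\Big)^{1/2}.
\end{equation}
If moreover $\sum_i(h_i(w)-h_i(w'))_+^2\le\sum_z\pi_z(w)\zeta_z(w-w')^2$ on the range of $W$, for linear functionals $\zeta_z$ and weights $\pi_z\ge0$, then
\begin{equation}\label{eq:D}
D_l\le\E\sum_z\pi_z(W)\rho_l(\zeta_z).
\end{equation}
\end{lemma}

\begin{proof}
For a cell $E$, let $v=\E[\epsilon\mid E]$. Jensen's inequality gives
\[
e^{\|v\|_2^2}\le\E[e^{\ip v\epsilon}\mid E]\le e^{\|v\|_2^2/2}/\PP(E).
\]
Thus $\|v\|_2^2\le2\log(1/\PP(E))$, and $\E\|\E[\epsilon\mid\cP_l]\|_2^2\le2H_l$.

The increment $\E[h\mid\cP_{l+1}]-\E[h\mid\cP_l]$ is determined by $\cP_{l+1}$ and has second moment at most $D_l$. Since $\E\ip{\epsilon}{\E h}=0$, summing the increments gives
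\[
\E\ip\epsilon{h(W)}\le\sum_{l<J}\sqrt{2H_{l+1}D_l}\le\Big(2\sum_{l<J}\tau_lH_{l+1}\Big)^{1/2}\Big(\sum_{l<J}D_l/\tau_l\Big)^{1/2}.
\]
As $H_0=0$ and $\sum_{l\ge j-1}\tau_l\le\frac{16}3\tau_j$, we have $\sum_l\tau_lH_{l+1}\le\frac{16}3\sum_j\tau_j(H_j-H_{j-1})$. This proves Eq.~\eqref{eq:chain}.

Let $W'$ be a conditionally independent copy of $W$ given $\cP_l$. By symmetry,
\[
D_l=\sum_i\E\big(h_i(W)-h_i(W')\big)_+^2\le\E\sum_z\pi_z(W)\zeta_z(W-W')^2 .
\]
Integrating over $W'$ gives Eq.~\eqref{eq:D}.
\end{proof}

\begin{lemma}[Summing the scales]\label{lem:sum}
Let $\zeta_0,\dots,\zeta_{J-1}$ be fixed linear functionals. Suppose that $\zeta_l(W-m_j)/\sqrt{\tau_j}$ is standard given $\cP_j$ whenever $l\le j<J$. Then, for all fixed $\theta_l\in[0,1]$,
\[
\E\exp\Big(\frac18\sum_{l<J}\theta_l\frac{\zeta_l(W-m_l)^2}{\tau_l}\Big)\le\exp\Big(2\sum_{l<J}\theta_l\Big).
\]
\end{lemma}

\begin{proof}
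For $a\ge0$, let $\xi_{l,a}=\zeta_l(m_{l+a+1}-m_{l+a})/\sqrt{\tau_{l+a}}$ if $l+a<J$, and let $\xi_{l,a}=0$ otherwise. Then
\[
\frac{\zeta_l(W-m_l)^2}{\tau_l}=\Big(\sum_{a\ge0}2^{-a}\xi_{l,a}\Big)^2\le4\sum_{a\ge0}2^{-a-1}\xi_{l,a}^2 .
\]
For $l+a<J$, the variable $\xi_{l,a}$ is the conditional expectation given $\cP_{l+a+1}$ of a variable that is standard given $\cP_{l+a}$. By Eq.~\eqref{eq:moments} and Jensen's inequality,
\[
\E\big[\exp(\theta_l\xi_{l,a}^2/2)\mid\cP_{l+a}\big]\le e^{2\theta_l}.
\]
For fixed $a$, successive conditioning gives $\E\exp(\frac12\sum_l\theta_l\xi_{l,a}^2)\le\exp(2\sum_l\theta_l)$. The weights $2^{-a-1}$ sum to one, so convexity of the exponential finishes the proof.
\end{proof}

\section{The Contraction Inequalities}

\subsection{Classes of Bounded Energy (Proof of Thm.~\ref{thm:main} and Prop.~\ref{prop:nonconvex})}\label{app:main}

There are finitely many sign vectors, so it suffices to treat finite $T$. We may assume $R>0$. Let $W\in T$ maximize $\sum_i\epsilon_i\phi_i(f_i)$, and let $h_i(W)=\phi_i(W_i)$. For $z=(i,j)$, let $\zeta_z$ be the corresponding coordinate, and let $\pi_z(W)=\pi_{ij}(W_i)$.

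\medskip\noindent\textbf{Step 1: the partitions.}
Set $\tau_0=R^2$ and $J=L+1$. For $l=1,\dots,L$, obtain $\cP_l$ from $\cP_{l-1}$ by Lem.~\ref{lem:split}, with the norm $\|\cdot\|_\infty/\sqrt{\tau_l}$. Let $\cP_{L+1}$ be the partition into points. For $0\le l\le L$, every $\zeta_z(W-m_l)/\sqrt{\tau_l}$ is standard given $\cP_l$. For $l=0$ this holds because the variable is bounded by $1$.

\medskip\noindent\textbf{Step 2: the entropy.}
The conditional means along all the splits, followed by $W$, form a single martingale ending in $T$. Lem.~\ref{lem:split}(ii) and the energy bound give $\sum_{l=1}^L\tau_l(H_l-H_{l-1})\le A^2$. Since $H_{L+1}\le N\log2$,
\begin{equation}\label{eq:entropy}
\sum_{l=1}^{L+1}\tau_l(H_l-H_{l-1})\le A^2+4^{-L}R^2N .
\end{equation}

\medskip\noindent\textbf{Step 3: the distortion.}
Let $V_z=\sum_{l\le L}\zeta_z(W-m_l)^2/\tau_l$. Lem.~\ref{lem:sum} gives $\E e^{V_z/8}\le e^{2(L+1)}$, and hence $\E(V_z-u)_+\le8e^{2(L+1)-u/8}$. Take $u=16(L+1)+8\log(e+NCb/B^2)$. Since $\sum_z\pi_z(W)\le B^2$ and $\pi_z(W)\le b$,
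\[
\E\sum_z\pi_z(W)V_z\le B^2u+b\sum_z\E(V_z-u)_+\le B^2(u+8).
\]
By Eq.~\eqref{eq:moments}, the second term of $\rho_l(\zeta_z)$ is at most $3\tau_l$. So Eq.~\eqref{eq:D} gives
\[
\sum_{l\le L}D_l/\tau_l\le B^2\big(u+8+3(L+1)\big).
\]
Inserting this and Eq.~\eqref{eq:entropy} into Eq.~\eqref{eq:chain} proves Eq.~\eqref{eq:refined}. The choices $R=2A$, $b=B^2$, and $L=\lceil\log_4N\rceil$ give Eq.~\eqref{eq:main}.

\medskip
For Prop.~\ref{prop:nonconvex}, keep these values of $R$ and $L$, and replace Step 3 by
\[
D_l\le\sum_i\mu_i^2\,\E\max_{j\le C}\zeta_{(i,j)}(W-m_l)^2\le2\tau_l\log(e^2C)\sum_i\mu_i^2 .
\]
The first inequality compares $\phi_i(W_i)$ with the value of $\phi_i$ at the conditional mean. The second follows from Eq.~\eqref{eq:moments}. Summing over the $L+1$ scales and applying Eq.~\eqref{eq:chain} gives the claim. \qed

\subsection{Kernel-Based Models (Proof of Thm.~\ref{thm:kernel})}\label{app:kernel}

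We use the following form of the majorizing measure theorem.

\begin{lemma}[Talagrand \cite{talagrand}]\label{lem:tal}
For every finite subset $G$ of a Hilbert space, there is a sequence $(x_k)_{k\ge2}$ in its span with $\|x_k\|\sqrt{\log k}\le c\,\omega(G)$, such that every element of $G$ equals $\sum_kp_kx_k$ for some $p_k\ge0$ with $\sum_kp_k\le1$.
\end{lemma}

It suffices to bound $\E\ip\epsilon{h(W)}$ for every function $W$ of the signs with $\|W\|\le\Lambda$. Only finitely many points and subgradients are involved. We may therefore assume that each $G_i$ is finite and that the space has finite dimension.

Apply Lem.~\ref{lem:tal} to each $G_i$. This gives vectors $x_{ik}$ with $\|x_{ik}\|^2\le a_i^2/\log k$, where $a_i=c\,\omega(G_i)$. Indices with $a_i=0$ contribute nothing and can be discarded. After rescaling, assume $\Lambda=1$ and $\sum_ia_i^2=1$. We must show that $\E\ip\epsilon{h(W)}\le c$.

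By the subgradient inequality and Cauchy--Schwarz, on the range of $W$,
\begin{equation}\label{eq:pointer}
\big(h_i(w)-h_i(w')\big)_+^2\le\sum_kp_{ik}(w)\ip{x_{ik}}{w-w'}^2,\qquad\sum_kp_{ik}(w)\le1 .
\end{equation}
Let $S=\sum_{i}\sum_{k\ge2}k^{-2}x_{ik}x_{ik}^\top$, with eigenvalues $\lambda_t$ and orthonormal eigenvectors $v_t$. Then
\begin{equation}\label{eq:S}
\sum_t\lambda_t\le\sum_{k\ge2}\frac1{k^2\log k}\le1,\qquad\sum_ix_{ik}x_{ik}^\top\preceq k^2S .
\end{equation}

\medskip\noindent\textbf{Step 1: the partitions.}
Set $\tau_0=4$, and define Euclidean norms by
\[
\|w\|_{(l)}^2=\sum_tq_{lt}\ip{v_t}w^2,\qquad q_{lt}=\max\{1/\tau_l,\ \lambda_t/\tau_l^2\}.
\]
For $l\ge1$, obtain $\cP_l$ from $\cP_{l-1}$ by Lem.~\ref{lem:split}, with the norm $\|\cdot\|_{(l)}$. Then the variables
\begin{equation}\label{eq:std}
\ip{e}{W-m_l}/\sqrt{\tau_l}\quad(\|e\|\le1)\qquad\text{and}\qquad\sqrt{q_{lt}}\,\ip{v_t}{W-m_l}
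\end{equation}
are standard given $\cP_l$. This also holds for $l=0$, where they are bounded by $1$. Since $W$ has finite range and $\tau_l\to0$, some $\cP_J$ determines $W$.

\medskip\noindent\textbf{Step 2: the entropy.}
Martingale increments are orthogonal for every Euclidean norm, so Lem.~\ref{lem:split}(ii) gives $H_l-H_{l-1}\le\E\|m_l-m_{l-1}\|_{(l)}^2$. By Eq.~\eqref{eq:std} and Eq.~\eqref{eq:moments},
\[
\E\ip{v_t}{m_l-m_{l-1}}^2\le3/q_{l-1,t}\le48/q_{lt}.
\]
We use this for the directions with $\lambda_t>\tau_l$. The other directions have $q_{lt}=1/\tau_l$. Therefore
\begin{equation}\label{eq:entropy2}
\sum_{l\ge1}\tau_l(H_l-H_{l-1})\le\sum_{l\ge1}\E\|m_l-m_{l-1}\|^2+48\sum_t\sum_{l:\,\tau_l<\lambda_t}\tau_l\le1+64\sum_t\lambda_t\le65 .
\end{equation}

\medskip\noindent\textbf{Step 3: the distortion.}
We identify vectors with linear functionals. Let $P^-_{lk}$, $P^+_{lk}$, and $P^0_{lk}$ project onto the eigenvectors with $\lambda_t\le k^{-4}\tau_l$, those with $\lambda_t>k^4\tau_l$, and the remaining ones. Since $\rho_l$ is a positive semidefinite quadratic form,
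\[
\rho_l(x_{ik})\le3\big[\rho_l(P^-_{lk}x_{ik})+\rho_l(P^+_{lk}x_{ik})+\rho_l(P^0_{lk}x_{ik})\big].
\]
If $P$ projects onto the eigenvectors indexed by a set $I$, then Eq.~\eqref{eq:S} gives
\begin{equation}\label{eq:proj}
\E\sum_i\rho_l(Px_{ik})\le2k^2\sum_{t\in I}\lambda_t\,\E\ip{v_t}{W-m_l}^2 .
\end{equation}

\emph{Small eigenvalues.} Use $\E\ip{v_t}{W-m_l}^2\le\E\ip{v_t}W^2$ in Eq.~\eqref{eq:proj}:
\[
\sum_l\frac1{\tau_l}\E\sum_i\rho_l(P^-_{lk}x_{ik})\le2k^2\sum_t\E\ip{v_t}W^2\sum_{l:\,\tau_l\ge k^4\lambda_t}\frac{\lambda_t}{\tau_l}\le\frac8{3k^2}.
\]

\emph{Large eigenvalues.} Use $\E\ip{v_t}{W-m_l}^2\le3\tau_l^2/\lambda_t$ in Eq.~\eqref{eq:proj}:
\[
\sum_l\frac1{\tau_l}\E\sum_i\rho_l(P^+_{lk}x_{ik})\le6k^2\sum_t\ \sum_{l:\,\tau_l<k^{-4}\lambda_t}\tau_l\le\frac8{k^2}.
\]
Both bounds are summable over $k$.

\emph{Intermediate eigenvalues.} Fix $i$ and $k$, and put $y_l=P^0_{lk}x_{ik}$. Each eigenvalue is intermediate for at most $1+8\log_4k\le8\log k$ values of $l$. Hence $\sum_l\|y_l\|^2\le8a_i^2$. By Eq.~\eqref{eq:std} and Eq.~\eqref{eq:moments},
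\[
\sum_l\frac{\rho_l(y_l)}{\tau_l}\le V_{ik}+24a_i^2,\qquad V_{ik}:=\sum_l\frac{\ip{y_l}{W-m_l}^2}{\tau_l}.
\]
Apply Lem.~\ref{lem:sum} with $\zeta_l=y_l/\|y_l\|$ (or $0$ if $y_l=0$) and $\theta_l=\|y_l\|^2\log k/a_i^2\le1$. It gives
\[
\E\exp\big(V_{ik}\log k/(8a_i^2)\big)\le k^{16}.
\]
Thus $\PP\big(V_{ik}>8a_i^2(18+u)\big)\le k^{-2}2^{-u}$ for $u\ge0$. A union bound over $k$ yields $\E\sup_kV_{ik}\le c\,a_i^2$.

Now apply Eq.~\eqref{eq:D} with the weights of Eq.~\eqref{eq:pointer}. Use $p_{ik}\le1$ for the small and large eigenvalues, and $\sum_kp_{ik}\le1$ for the intermediate ones. This gives $\sum_lD_l/\tau_l\le c$. Together with Eq.~\eqref{eq:entropy2} and Eq.~\eqref{eq:chain}, it proves Eq.~\eqref{eq:width}.

For Eq.~\eqref{eq:logC}, take $h_i(w)=\phi_i((\ip{x_{ij}}w)_{j\le C})$, where the $x_{ij}$ are now the features. Its subgradients have the form $\sum_jg_jx_{ij}$ with $\|g\|_1\le\mu_i$. The set of these vectors has Gaussian width at most $\mu_ir\sqrt{2\log(2C)}$. \qed

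\subsection{Lower Bounds (Proof of Thm.~\ref{thm:lower})}\label{app:lower}

We use the Khintchine inequality $\E|\epsilon_1+\dots+\epsilon_m|\ge\sqrt{m/2}$.

\medskip\noindent\textbf{(a)}
Index the labels by $u\in\{0,1\}^d$, and let every sample have the score vector $w\in\R^C$. Split the samples into $d$ equal parts. For a sample in part $p$, let $\phi_i(s)=\max\{s_u:u_p=1\}$. At $w=e_u$ this loss equals $u_p$. Choosing $u_p=1$ exactly for the parts with a positive sign sum gives
\[
\Rad(\phi\circ T)\ge\frac d2\sqrt{\frac N{2d}}=\sqrt{Nd/8}.
\]

\noindent\textbf{(b)}
Split the samples into $2^d$ blocks of size $d$. Let $w\in\R^{2^d}$, give the samples in block $b$ the score $w_b$, and let $\phi_i(s)=s^2$. The slope weights are $4s^2$, so $B^2=4d$. With probability at least $1-1/e$, some block has only positive signs, and the supremum is then at least $d$. It is always nonnegative. So $\Rad(\phi\circ T)\ge d/2=B\sqrt d/4$.

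\medskip\noindent\textbf{(c)}
For each level $l\in\{1,\dots,J\}$, split the samples into $16^l$ equal blocks, and split each block into $d$ equal parts. Let $b_l(i)$ and $p_l(i)$ be the block and the part of sample $i$. The labels are the pairs $(l,u)$ with $u\in\{\pm1\}^d$. Take orthonormal vectors $e_{l,b,u}$ and features $x_{i,(l,u)}=e_{l,b_l(i),u}$.

Put $\sigma_l=4^{-l}/\sqrt J$. For any choice of vectors $u(l,b)\in\{\pm1\}^d$, the model $w=\sum_{l,b}\sigma_le_{l,b,u(l,b)}$ has norm one. On sample $i$ it gives the score $\sigma_l$ to one label $(l,u^l)$ at each level, and zero to all other labels. On such score vectors define
\[
\phi_i=\frac38\sum_{l=1}^J\sigma_l\,u^l_{p_l(i)} .
\]
If two of these vectors first differ at level $l$, their $\ell_\infty$ distance is $\sigma_l$, and their losses differ by at most $\frac38\cdot2\cdot\frac43\sigma_l=\sigma_l$. So $\phi_i$ is $1$-Lipschitz on these vectors, and it extends to a $1$-Lipschitz function on $\R^C$.

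Choose each coordinate of $u(l,b)$ to be the sign of the sum of the $\epsilon_i$ in the corresponding part. Then
\[
\Rad(\phi\circ T)\ge\frac38\sum_{l=1}^J\sigma_l\,16^ld\sqrt{\frac N{2\cdot16^ld}}=\frac38\sqrt{\frac{NJd}2}\ge\frac14\sqrt{NJd}.\qquad\qed
\]

\section{Generalization Analysis}

\subsection{Energy of Common Models (Proof of Prop.~\ref{prop:energy})}\label{app:energy}

Choose a parameter $w$ for each terminal value of the martingale, and let $\E_t$ denote conditional expectation at time $t$.

(a) The array $M_t$ consists of the scores of $\E_tw$. By orthogonality of increments,
\[
\sum_t\E\|M_t-M_{t-1}\|_\infty^2\le r^2\sum_t\E\|\E_tw-\E_{t-1}w\|^2\le r^2\Lambda^2 .
\]

(b) Encode $w$ by the probability vector on $2d$ points given by
\[
p_{a,\pm}=\frac{(\pm w_a)_+}\Lambda+\frac{1-\|w\|_1/\Lambda}{2d}.
\]
Then $w_a=\Lambda(p_{a,+}-p_{a,-})$ and $\|p\|_2^2\le1/k+1/(2d)$. For the uniform distribution $\nu$, Jensen's inequality gives
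\[
\mathrm{KL}(p\|\nu)\le\log(2d\|p\|_2^2)\le\log(1+2d/k).
\]
Let $p_t=\E_tp$. By Pinsker's inequality,
\[
\|M_t-M_{t-1}\|_\infty^2\le\Lambda^2r^2\|p_t-p_{t-1}\|_1^2\le2\Lambda^2r^2\,\mathrm{KL}(p_t\|p_{t-1}).
\]
Finally, $\E\,\mathrm{KL}(p_t\|p_{t-1})=\E\,\mathrm{KL}(p_t\|\nu)-\E\,\mathrm{KL}(p_{t-1}\|\nu)$, and the sum over $t$ telescopes. \qed

\subsection{Risk Bounds (Proof of Thm.~\ref{thm:gen} and Prop.~\ref{prop:tkpr})}\label{app:erm}

\begin{proof}[Proof of Thm.~\ref{thm:gen}]
(a) With probability at least $1-\delta$, the standard Rademacher bound \cite{mohri} gives
\[
\mathcal R(f)\le\hat{\mathcal R}(f)+\frac2N\Rad(\phi\circ T)+3M\sqrt{\frac{\log(2/\delta)}{2N}}\qquad\text{for all }f.
\]
Now apply Eq.~\eqref{eq:logC}.

(b) Let $u(\varrho)$ be the expected value of $\Rad(\phi\circ T)/N$ for the subclass $\{f:\mathcal R(f)\le\varrho\}$. We use Theorem 3.3 of \cite{bbm}, with the variance bound $M\mathcal R(f)$. It states the following. Suppose that $\psi$ is nonnegative and nondecreasing, that $\psi(v)/\sqrt v$ is nonincreasing, and that $\psi(v)\ge Mu(v/M)$. Let $v^*$ be the positive fixed point of $\psi$. Then, with probability at least $1-\delta$, all $f$ satisfy
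\[
\mathcal R(f)\le(1+\theta)\hat{\mathcal R}(f)+\frac c\theta\Big(\frac{v^*}M+\frac{M\log(1/\delta)}N\Big).
\]

On the subclass, Thm.~\ref{thm:main} applies with $B^2=\beta N\sup_f\hat{\mathcal R}(f)$. Symmetrization gives $\E\sup_f\hat{\mathcal R}(f)\le\varrho+2u(\varrho)$. With $a=c\beta A^2\log(2NC)/N$, it follows that $u(\varrho)^2\le a(\varrho+2u(\varrho))$. Hence $u(\varrho)\le\sqrt{a\varrho}+2a$. So we may take $\psi(v)=\sqrt{aMv}+2aM$, whose fixed point is $4aM$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:tkpr}]
Since $\ell$ is nonincreasing,
\[
\sum_{k\le K+1}\ell(s_j-s_{[k]})=\max_{|I|=K+1}\sum_{k\in I}\ell(s_j-s_k),
\]
which is convex in $s$. If $I$ indexes the $K+1$ largest scores, a subgradient of the loss is
\[
g=\frac1{\alpha K}\sum_{j:\,y_j=1}\sum_{k\in I}\ell'(s_j-s_k)(e_j-e_k).
\]
The sum has at most $2K|y|$ terms, and $\|e_j-e_k\|_1\le2$. If $|\ell'|\le\mu$, then $\|g\|_1\le4\mu|y|/\alpha$. If $(\ell')^2\le\beta\ell$, then Cauchy--Schwarz gives $\|g\|_1^2\le(8\beta|y|/\alpha)L_K^{\alpha,\ell}(s,y)$, and Eq.~\eqref{eq:convex} applies.
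\end{proof}

\section{Proofs of the Applications}\label{app:app}

Both sampling theorems follow from one consequence of Eq.~\eqref{eq:refined}.

\begin{lemma}\label{lem:dev}
Let $Z,Z_1,\dots,Z_N$ be i.i.d.\ random linear maps into $\R^C$, and let $\mathcal W$ be a parameter set containing $0$. Let $\phi$ be $\beta$-self-bounding with $\phi(0)=0$. Suppose that $\phi(Zw)\le M$ and $\E\phi(Zw)\le1$ for all $w\in\mathcal W$. Suppose also that $\{(Z_iw)_{i\le N}:w\in\mathcal W\}$ always has energy at most $A$ and diameter at most $R$. Define
\[
U=\sup_{w\in\mathcal W}\Big|\frac1N\sum_i\phi(Z_iw)-\E\phi(Zw)\Big|,\qquad\eta^2=\frac{\beta A^2}N\log\Big(e+CM+\frac{NR^2}{A^2}\Big).
\]
Then $\E U\le c(\eta+\eta^2)$.
\end{lemma}

\begin{proof}
Condition on the $Z_i$. Apply Eq.~\eqref{eq:refined} with
\[
B^2=\beta N(1+U),\qquad b=\beta M,\qquad L=\lceil\log_4(1+NR^2/A^2)\rceil .
\]
Then $NCb/B^2\le CM$ and $2^{-L}R\sqrt N\le A$. So $\Rad(\phi\circ T)\le cN\eta\sqrt{1+U}$. The loss class contains the zero function, so symmetrization gives
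\[
\E U\le\frac4N\E\,\Rad(\phi\circ T)\le c\,\eta\sqrt{1+\E U}.
\]
Solving for $\E U$ proves the claim.
\end{proof}

\subsection{Restricted Isometry (Proof of Thm.~\ref{thm:rip})}

Let $\mathcal W$ be the set of $k$-sparse vectors in $\mathbb C^d$ of norm at most one. Put
\[
Zw=(\operatorname{Re}\ip Xw,\ \operatorname{Im}\ip Xw),\qquad\phi(s)=s_1^2+s_2^2 .
\]
Then $C=2$ and $\E\phi(Zw)=\|w\|_2^2\le1$. Eq.~\eqref{eq:convex} gives $\beta=8$. Since $|\ip Xw|\le\kappa\sqrt k$, we may take $M=\kappa^2k$ and $R=2\kappa\sqrt k$.

As a vector in $\R^{2d}$, each $w\in\mathcal W$ has $\|w\|_1\le\sqrt{2k}$ and $\|w\|_2\le1$. The coefficients of $Z$ are bounded by $\kappa$. Put $\lambda=\log(1+2d/k)\ge1$. Prop.~\ref{prop:energy}(b), applied with $2d$ and $2k$, allows $A^2=4\kappa^2k\lambda$.

Write $t=N/\lambda$. Then $NR^2/A^2=t$, and
\[
\eta^2=\frac{32\kappa^2k}t\log\big(e+2\kappa^2k+t\big).
\]
This expression decreases in $t$, and $\kappa\ge1$. Hence $\eta$ is at most any prescribed constant multiple of $\delta$ once $t\ge c\,\kappa^2\delta^{-2}k\log(2\kappa k/\delta)$ with $c$ large enough. Since $\lambda\le2\log(ed/k)$, Lem.~\ref{lem:dev} completes the proof. \qed

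\subsection{Sparsification (Proof of Thm.~\ref{thm:sparse})}

Discard the terms that vanish identically. By restricting to the span of the $a_{ej}$, we may assume that they span $\R^d$. Following \cite{lee}, we choose the sampling probabilities by maximizing a determinant.

Choose probability vectors $(p_{ej})_{j\le C}$, one for each $e$, that maximize $\log\det G$, where $G=\sum_{e,j}p_{ej}a_{ej}a_{ej}^\top$. The partial derivative with respect to $p_{ej}$ is $a_{ej}^\top G^{-1}a_{ej}$. At the optimum, each probability vector is therefore supported on the indices that attain
\[
t_e:=\max_ja_{ej}^\top G^{-1}a_{ej}.
\]
It follows that $\sum_et_e=\operatorname{tr}(G^{-1}G)=d$. Also, $w^\top Gw\le Q(w)$ for every $w$.

Draw $e$ with probability $t_e/d$, and put
\[
Zw=\sqrt{d/t_e}\,\big(\ip{a_{ej}}w\big)_{j\le C},\qquad\phi(s)=\|s\|_\infty^2,\qquad\mathcal W=\{w:Q(w)\le1\}.
\]
Then $\E\phi(Zw)=Q(w)$, and Eq.~\eqref{eq:convex} gives $\beta=4$. In the variable $G^{1/2}w$, the class is contained in a kernel-based class with $\Lambda=1$ and $r=\sqrt d$. So we may take $A=\sqrt d$, $R=2\sqrt d$, and $M=d$. This gives
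\[
\eta^2=\frac{4d}N\log(e+Cd+4N).
\]
For $N=\lceil c\,\delta^{-2}d\log(2Cd/\delta)\rceil$, Lem.~\ref{lem:dev} gives $\E U\le\delta$. Fix a sample with $U\le\delta$. By homogeneity, $\tilde Q(w)=\frac1N\sum_i\phi(Z_iw)$ satisfies $|\tilde Q-Q|\le\delta Q$ everywhere.

For a hypergraph, use the vectors $\sqrt{\lambda_e}(\mathbf e_u-\mathbf e_v)$ with $u,v\in e$, where $\mathbf e_u$ is a coordinate vector. Then $d=n$ and $C\le n^2$. \qed

\subsection{Clustering (Proof of Cor.~\ref{cor:kmeans})}

For centers $z_1,\dots,z_k$ in the unit ball, let $w_j=(z_j,\|z_j\|^2)$ and $w=(w_1,\dots,w_k)$. Then $\|w\|^2\le2k$, and
\[
\min_j\|x-z_j\|^2=\|x\|^2-h_x(w),\qquad h_x(w):=\max_j\ip{(2x,-1)}{w_j}.
\]
The first term does not depend on the centers. So the excess risk of an empirical minimizer is at most twice the uniform deviation of the averages of $h_x(w)$ over $\|w\|^2\le2k$. The maximum is convex and $1$-Lipschitz for $\|\cdot\|_\infty$. Symmetrization and Eq.~\eqref{eq:logC}, with $C=k$, $\Lambda=\sqrt{2k}$, and $r=\sqrt5$, give the claim. \qed

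\begin{thebibliography}{99}\small
\bibitem{asadi} A.~Asadi, E.~Abbe, S.~Verd\'u. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.
\bibitem{austin} T.~Austin. Measure concentration and the weak Pinsker property. Publ. Math. IH\'ES, 2018.
\bibitem{bbm} P.~Bartlett, O.~Bousquet, S.~Mendelson. Local Rademacher complexities. Ann. Statist., 2005.
\bibitem{biau} G.~Biau, L.~Devroye, G.~Lugosi. On the performance of clustering in Hilbert spaces. IEEE Trans. Inf. Theory, 2008.
\bibitem{blasiok} J.~B{\l}asiok, P.~Lopatto, K.~Luh, J.~Marcinek, S.~Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. FOCS, 2019.
\bibitem{bourgain} J.~Bourgain. An improved estimate in the restricted isometry problem. Geometric Aspects of Functional Analysis, 2014.
\bibitem{candes} E.~Cand\`es, T.~Tao. Near-optimal signal recovery from random projections: universal encoding strategies? IEEE Trans. Inf. Theory, 2006.
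\bibitem{eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields, 2020.
\bibitem{fmn} C.~Fefferman, S.~Mitter, H.~Narayanan. Testing the manifold hypothesis. J. Amer. Math. Soc., 2016.
\bibitem{foster} D.~Foster, A.~Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
\bibitem{gmpt} O.~Gu\'edon, S.~Mendelson, A.~Pajor, N.~Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. Rev. Mat. Iberoam., 2008.
\bibitem{haviv} I.~Haviv, O.~Regev. The restricted isometry property of subsampled Fourier matrices. SODA, 2016.
\bibitem{jls} A.~Jambulapati, Y.~P.~Liu, A.~Sidford. Chaining, group leverage score overestimates, and fast spectral hypergraph sparsification. STOC, 2023.
\bibitem{lee} J.~R.~Lee. Spectral hypergraph sparsification via chaining. STOC, 2023.
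\bibitem{lei} Y.~Lei, \"U.~Dogan, D.-X.~Zhou, M.~Kloft. Data-dependent generalization bounds for multi-class classification. IEEE Trans. Inf. Theory, 2019.
\bibitem{maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
\bibitem{mohri} M.~Mohri, A.~Rostamizadeh, A.~Talwalkar. Foundations of Machine Learning. MIT Press, 2012.
\bibitem{pisier} G.~Pisier. Martingales with values in uniformly convex spaces. Israel J. Math., 1975.
\bibitem{reeve} H.~Reeve, A.~Kab\'an. Optimistic bounds for multi-output learning. ICML, 2020.
\bibitem{rudelson} M.~Rudelson. Almost orthogonal submatrices of an orthogonal matrix. Israel J. Math., 1999.
\bibitem{rv} M.~Rudelson, R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math., 2008.
\bibitem{sssss} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, K.~Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.
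\bibitem{sst} N.~Srebro, K.~Sridharan, A.~Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
\bibitem{talagrand} M.~Talagrand. Regularity of Gaussian processes. Acta Math., 1987.
\bibitem{wang} Z.~Wang, Q.~Xu, Z.~Yang, P.~Wen, Y.~He, X.~Cao, Q.~Huang. Top-K pairwise ranking: bridging the gap among ranking-based measures for multi-label classification. arXiv:2407.06709, 2024.
\bibitem{wu} G.~Wu, C.~Li, K.~Xu, J.~Zhu. Rethinking and reweighting the univariate losses for multi-label ranking: consistency and generalization. NeurIPS, 2021.
\bibitem{zhang} Y.-F.~Zhang, M.-L.~Zhang. Generalization analysis for multi-label learning. ICML, 2024.
\end{thebibliography}

\end{document}
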